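# Tight Bounds on Stationary Approximate Stackelberg Equilibria in Lipschitz State-Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When an attacker perturbs the observations of a reinforcement learning (RL) agent, the best policy depends on the initial state. Sun & Zheng (2024) proposed to look for one policy that is nearly best from every initial state, and left this as an open problem. We determine, up to absolute constants, how close such a policy can come in the worst case over finite MDPs with Lipschitz rewards and transitions. Let $N$ be the number of states, $H$ the effective horizon, and $\rho$ the Lipschitz bound on how far one perturbation moves a Q-value. For stationary policies the answer is $\Theta(\rho\min\{N,H\})$. For time-dependent memoryless policies and $N\ge H$, it remains $\Theta(\rho H)$ against an attacker, but falls to $\Theta(\rho\min\{H,\sqrt{H\log N}\})$ against fixed random noise with the same budget. The lower bounds hold for randomized policies, with two actions and one-dimensional states, once $N$ and $H$ exceed an absolute constant.

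## 1 Introduction

An ordinary Markov decision process (MDP) has a policy that is optimal from all initial states at once. This property fails under observation noise (Singh et al., 1994) and under adversarial state perturbations (Zhang et al., 2020). The agent must treat similar-looking states alike, and the best compromise among them depends on where it started.

Sun & Zheng (2024, Appendix D.3) therefore define an *approximate Stackelberg equilibrium*. This is a policy whose value under attack, from each initial state, is close to that of the best attacked policy for that state. Their analysis of pessimistic Q-iteration replaces this benchmark by the optimal value without attacks. It gives an error of $O(\rho H^2)$, where $H=1/(1-\gamma)$ and $\rho$ is the attack budget times their Lipschitz constant for Q-functions. They ask for a policy that is nearly optimal under the original definition.

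A routine argument improves their guarantee to $2\rho H$, using the undefended greedy policy. Any further gain in order must come from the benchmark, since an attack can cost every policy order $\rho H$. The original definition forgives this unavoidable loss and charges only for the conflict between initial states. One might therefore hope for a much smaller error.

In this work, we determine the size of that conflict. Table 1 summarizes the results.

| Policy class | Attacker | Fixed random noise |
|---|---|---|
| Stationary | $\Theta(\rho\min\{N,H\})$ | $\Theta(\rho\min\{N,H\})$ |
| Time-dependent, for $N\ge H$ | $\Theta(\rho H)$ | $\Theta(\rho\min\{H,\sqrt{H\log N}\})$ |

*Table 1: The smallest error that one memoryless policy can guarantee, in the worst case over $N$-state Lipschitz MDPs, for $N$ and $H$ above an absolute constant. The benchmark at each initial state is the best policy of the same class under the same observation model.*

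For stationary policies, the factor $H$ can be replaced by the number of states, and no further improvement is possible. When $N$ is at least $H$ and polynomial in $H$, a clock saves a factor of nearly $\sqrt H$ against noise. Against an attacker it saves at most a constant factor in the worst case. To our knowledge, earlier negative results for this benchmark established only that an exact equilibrium can fail to exist. Appendix A discusses related work and the origins of our techniques.

## 2 Background

### 2.1 Lipschitz MDPs

Consider an MDP $\langle S,A,P,R,\gamma\rangle$, where $S$ is a set of $N$ points in a normed space, $A$ is finite, and $0<\gamma<1$. Write $H=1/(1-\gamma)$. Given a budget $\epsilon>0$, let $B(s)=\{o\in S:\|o-s\|\le\epsilon\}$. We use the assumptions of Sun & Zheng (2024), with rewards normalized to be nonnegative.

**Assumption 1.** For all $s_1,s_2,s'\in S$ and $a\in A$,
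$$|R(s_1,a)-R(s_2,a)|\le l_r\|s_1-s_2\|,\qquad |P(s'|s_1,a)-P(s'|s_2,a)|\le l_p\|s_1-s_2\|.$$

**Assumption 2.** For all $s$ and $a$, $0\le R(s,a)\le R_{\max}$.

Both assumptions are in force throughout. We measure errors in units of
$$\rho=\epsilon\,(l_r+l_pNR_{\max}H).\tag{1}$$
The quantity $\Delta$ in Theorem 1 of Sun & Zheng (2024) equals $2\gamma\rho$.

### 2.2 Adversarial and Random State Perturbations

At true state $s$, the agent observes some $o\in B(s)$. A *time-dependent policy* is a sequence of maps $\pi_t$ from observations to action distributions. It is *stationary* if $\pi_t$ does not depend on $t$. Neither class remembers past observations. The value functions are the unique bounded solution of
$$Q^\pi_t(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi_{t+1}(s'),$$
$$V^\pi_t(s)=\begin{cases}\min_{o\in B(s)}Q^\pi_t(s,\pi_t(o))&\text{under attack},\\[2pt] \sum_{o\in B(s)}O(o|s)\,Q^\pi_t(s,\pi_t(o))&\text{under fixed noise}.\end{cases}\tag{2}$$
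Here $Q$ is extended linearly to action distributions, and we write $V^\pi=V_0^\pi$.

The first case describes the best response of an attacker who knows the whole policy and the true state, but not the agent's coin flips. In the second case, the kernel $O$ does not depend on the policy. *Uniform noise* means that $O(\cdot|s)$ is uniform on $B(s)$.

## 3 Merging Policies across Initial States

We first define the gap. We then give two strategies for merging the optimal policies of different initial states, and state lower bounds that match them.

### 3.1 The Stackelberg Gap

**Definition 1.** Fix an observation model and a policy class $\Pi$, and let $W(s)=\max_{\pi\in\Pi}V^\pi(s)$. The *gap* of $\Pi$ is
$$\inf_{\pi\in\Pi}\ \max_{s\in S}\ \big(W(s)-V^\pi(s)\big).$$
We denote it by $G_{\rm stat}$ for stationary policies and by $G_{\rm time}$ for time-dependent policies.

Under attack, $G_{\rm stat}$ is the smallest error of an approximate Stackelberg equilibrium in the sense of Sun & Zheng (2024).

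Their pessimistic Q-iteration can be far from attaining it. Take two states $s_1,s_2$ at distance $\epsilon$, with every transition leading to $s_1$. Action 1 pays $1$ at $s_1$ and $0$ at $s_2$, while action 2 always pays $1/2$. Then $\rho=1$. Every iterate $Q_n$ with $n\ge1$ equals $R$ plus a constant. The maximin rule $\arg\max_a\min_{s\in B(o)}Q_n(s,a)$ thus plays action 2 and loses $H/2$ from $s_1$. Theorem 1 below guarantees a policy with error at most $5$ for every $H$.

### 3.2 Strategy I - Separating Policies with Fixed Offsets

Let $\pi^j$ be optimal from state $j$. A natural rule is to follow whichever $\pi^j$ has the largest value at the observed state. This rule can lose order $\rho$ whenever two values are nearly tied, and the trajectory may return to a tie at every step. Our first strategy adds a constant offset to each value function, chosen so that a perturbation never changes the leader.

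**Theorem 1.** *Under attack, and under any fixed noise,*
$$G_{\rm stat}\le\rho\min\{\tfrac52N,\ 2H\}\qquad\text{and}\qquad G_{\rm time}\le2\rho H.$$

The new part is the bound $\frac52\rho N$. We first show that the $\pi^j$ can be chosen so that their values vary slowly between neighboring states. We then obtain offsets of total size $\frac52\rho N$ by maximizing a quadratic potential, as in Bang's solution of the plank problem (Bang, 1951). The proof is in Appendices B.1 and B.2.

### 3.3 Strategy II - Paying for Ties with Moving Offsets

In a large state space, small fixed offsets cannot avoid every tie. With a clock, we can let the offsets perform independent random walks. A maximum of random walks drifts upward when its leaders are close, and this drift pays for the loss caused by ties. We sample the walks once and fix them as part of the policy.

**Theorem 2.** *Under any fixed noise, $G_{\rm time}\le70\rho\sqrt{H\ln N}$.*

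The proof, in Appendix B.3, needs the current state to be independent of the next step of the walks. An attacker who has read the policy can destroy this independence. Theorem 3(b) shows that no other construction avoids this difficulty.

### 3.4 Bounding the Gap from Below

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon>0$, $N\ge C$ and $H\ge C$. Each statement below holds for some MDP with $N$ states on the real line and two actions, satisfying Assumptions 1 and 2 with $\rho>0$.*

*(a) $G_{\rm stat}\ge c\rho\min\{N,H\}$, both under attack and under uniform noise.*

*(b) Under attack, every time-dependent policy has an initial state from which it earns at least $c\rho\min\{N,H\}$ less than some stationary policy. In particular, $G_{\rm time}\ge c\rho\min\{N,H\}$.*

*(c) If $N\ge H$, then $G_{\rm time}\ge c\rho\min\{H,\sqrt{H\ln N}\}$ under uniform noise.*

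*In each case, either of the two terms in (1) can be made to account for a fraction of $\rho$ arbitrarily close to one.*

The last sentence shows that both terms of (1) are needed, including the factor $NH$ multiplying $l_p$. Theorems 1–3 give Table 1. We describe the instances next and analyze them in Appendices B.4–B.7.

## 4 Hard Instances

A *block model* is an MDP whose states are partitioned into ordered rows, called blocks, such that transitions depend only on the block and the action. The set $B(s)$ consists of $s$ and its neighbors in its row. The model has *slope* $\kappa$ if, for each action, the rewards of neighbors differ by at most $\kappa$. Rewards may be negative. Lemma 4 converts block models into MDPs satisfying our assumptions.

All three models below have actions $\pm1$. Each has an absorbing zero-reward sink, which forms its own block.

### 4.1 The Corridor

For $x=1,\dots,n$, there is a block $\{(x,-1),(x,+1)\}$. Action $a$ at $(x,b)$ pays $ab$. It leads to $(x+a,a)$, or to the sink if $x+a\notin\{1,\dots,n\}$. The model has $2n+1$ states and slope $2$.

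The agent is rewarded for keeping a direction that it cannot observe. From either end it can cross the corridor, but one stationary policy cannot serve both directions.

**Proposition 1.** *If $n\le H/2$, then $G_{\rm stat}\ge n/4$, under attack and under uniform noise.*

### 4.2 The Steered Corridor

To defeat a clock, we give the attacker control of the position. In each round, the agent chooses a sign and pays if it differs from the previous one. The attacker then steers, and the agent pays for motion in the direction of its sign. If the sign never changes, these payments telescope.

Assume $H\ge10n$, and set
$$I=\{-n,\dots,n\},\qquad\beta=1-\frac1{2n},\qquad q=\frac1{384},\qquad\kappa=\frac{24}q.$$
Then $\gamma^5\ge\beta\ge1/2$. Write $[x]$ for the point of $I$ nearest to $x$. We specify costs, which are negated rewards.

**Sign blocks.** For each $x\in I$, there is a block $\{(x,-1),(x,+1)\}$. Action $a$ at $(x,b)$ costs $4(1-ab)$ and leads to the steering block $(x,a,\emptyset)$.

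**Steering blocks.** There is a block $(x,a,u)$ for each $x\in I$, each $a=\pm1$, and each word $u$ over $\{\pm1\}$ of length at most three. Its states are $z=-2,-1,0,1,2$, in this order. On entry, $z=2$ and $z=-2$ each have probability $q$, and otherwise $z=0$. Action $a'$ at $z$ incurs the *penalty* $\kappa\max\{0,-a'z\}$.

If $u$ has length less than three, the next block is $(x,a,ua')$. Otherwise, put
$$x'=\big[x+(u_1+u_2+u_3+a')/2\big].$$
The agent then pays the additional cost $\gamma^{-4}a(\beta x'-x)$. It moves to $(x',a)$ with probability $\beta/\gamma^5$, and to the sink otherwise.

The model has $152(2n+1)+1\le457n$ states and slope $\kappa$. The rare states $z=\pm2$ make it expensive to disobey the sign of the observation. This lets the attacker choose the action at $z=0$.

**Proposition 2.** *Under attack, every time-dependent policy has an initial state from which it earns at least $n/2$ less than some stationary policy.*

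### 4.3 The Tree of Cycles

Let $n\ge5$, $d\ge1$ and $dn^2\le H$. Take a complete binary tree of depth $d$. Give each non-root node $u$ a sign $e(u)$, with opposite signs for siblings. Let $f(x)=\cos(2\pi x/n)$ on $\mathbb Z_n$.

Each leaf is a one-state block that pays zero and is left immediately. For each internal node $v$ and each $x\in\mathbb Z_n$, there is a one-state block $\{(v,x,0)\}$ and a two-state block $\{(v,x,-1),(v,x,+1)\}$.

Action $a$ at $(v,x,b)$ pays zero if $b=0$, and pays $ab-1+af(x)/n$ otherwise. The process then leaves $v$ with probability $1/n^2$. Otherwise it moves to $(v,x+\zeta,a)$, where $\zeta=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

On leaving a node $u$ with parent $v$, the process enters $(v,x,0)$ with probability $(1+e(u)f(x))/n$. On leaving the root, it enters the sink. The model has at most $4n2^d$ states and slope $2$. Each of the $d$ bits describing the initial leaf turns out to be worth order $n$.

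**Proposition 3.** *Under uniform noise, $G_{\rm time}\ge dn/192$.*

## 5 Conclusion and Limitations

In finite Lipschitz MDPs, the best worst-case error of a stationary approximate Stackelberg equilibrium is $\Theta(\rho\min\{N,H\})$. For $N\ge H$, time dependence changes the answer to $\Theta(\rho\min\{H,\sqrt{H\log N}\})$ under fixed noise, and leaves its order unchanged under attack.

Our results have several limitations. First, the upper bounds merge optimal policies for individual initial states, and we do not give an efficient way to compute those policies. Second, we do not determine the order of $G_{\rm time}$ for $N<H$. Third, the constants are not optimized, and the one in Theorem 3(b) is very small. Finally, the lower bounds concern memoryless policies. This restriction is necessary: an agent that stores its first observation comes within $8\rho$ of either benchmark (Appendix B.1).

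# Appendix

## A Related Work

### A.1 Equilibria under State Perturbations

Singh et al. (1994) show that a partially observable MDP need not have a memoryless policy that is best everywhere. Zhang et al. (2020) prove the analogue under attack, and Kaplowitz et al. (2026) extend it to history-dependent policies. Existence can be recovered by fixing the initial distribution (Han et al., 2022), or by assuming that perturbations preserve the optimal action (Li et al., 2024). The approximate equilibria computed by Kaplowitz et al. (2026) also depend on a given initial distribution.

The closest work is Sun & Zheng (2024), from which we take the model, the assumptions and the solution concept. Venkatesh et al. (2026) study empirically which parts of that method provide its robustness.

### A.2 Policy Switching and Perturbed Leaders

Following the policy with the largest current value is the policy switching rule of Chang et al. (2004); see also Barreto et al. (2017). With exact observations it needs no offsets. Lemma 3 adapts the extremal argument of Bang (1951). The bound $2\rho H$ is the usual loss bound for nearly greedy policies, in the style of Singh & Yee (1994).

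Random-walk perturbations come from online learning (Devroye et al., 2013), as does the use of exponential variables to control near-ties (Kalai & Vempala, 2005). Scherrer & Lesner (2012) show that time dependence also helps in approximate dynamic programming, where states are observed exactly. The charges for changing action in our instances resemble reload costs in network design (Wirth & Steffan, 2001).

## B Proofs

### B.1 Regularity of Optimal Policies

Write (2) as $V_t^\pi=T_t^\pi V_{t+1}^\pi$. In both observation models, $T_t^\pi$ is monotone, and $T_t^\pi(U+k)=T_t^\pi U+\gamma k$ for constants $k$.

**Lemma 1.** *(i) If $(U_t)$ is bounded and $U_t\le T_t^\pi U_{t+1}$ for all $t$, then $U_t\le V_t^\pi$.*

*(ii) Let $0\le V\le R_{\max}H$ and $Q=R+\gamma PV$. Then $|Q(s,a)-Q(o,a)|\le\rho$ whenever $o\in B(s)$. The same bound holds for action distributions and for $\max_aQ(\cdot,a)$.*

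*Proof.* For (i), iterate the inequality and use the fact that each $T_t^\pi$ is a $\gamma$-contraction. For (ii), Assumption 1 bounds the difference by $\epsilon l_r+N\epsilon l_pR_{\max}H$, as in Lemma 1 of Sun & Zheng (2024). Averages and maxima preserve the bound. ∎

**Lemma 2.** *Fix either policy class and either observation model. For each $j\in S$, some policy $\pi^j$ in the class is optimal from $j$ and has the following properties. Let $V_t^j,Q_t^j$ be its value functions, and let $M_t^j=\max_aQ_t^j(\cdot,a)$. For all $t$, all $s$ and all $o\in B(s)$,*
$$Q_t^j(s,\pi_t^j(o))\ge M_t^j(o)-3\rho,\qquad M_t^j(s)-4\rho\le V_t^j(s)\le M_t^j(s).\tag{3}$$

*Proof.* The class is compact in the product topology. Each $V_t^\pi(s)$ is continuous in $\pi$, being a uniform limit of finite-horizon values. Among the policies optimal from $j$, choose $\pi$ to maximize $\sum_{t,s}\gamma^tV_t^\pi(s)$. Denote its functions by $V_t,Q_t,M_t$.

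At every $(t,o)$ with $Q_t(o,\pi_t(o))<M_t(o)-2\rho$, replace $\pi_t(o)$ by the first action maximizing $Q_t(o,\cdot)$. The resulting policy $\pi'$ is stationary if $\pi$ is. At a modified pair, Lemma 1(ii) gives, for every $s\in B(o)$,
$$Q_t(s,\pi_t'(o))\ge M_t(o)-\rho>Q_t(o,\pi_t(o))+\rho\ge Q_t(s,\pi_t(o)).$$
Thus $V_t\le T_t^{\pi'}V_{t+1}$, and so $V_t\le V_t^{\pi'}$. By the choice of $\pi$, equality holds everywhere.

Hence $\pi^j=\pi'$ has the same Q-functions as $\pi$ and satisfies $Q_t(o,\pi_t^j(o))\ge M_t(o)-2\rho$. Lemma 1(ii) gives the first part of (3). The second part follows from (2) and $M_t(o)\ge M_t(s)-\rho$. ∎

This also proves the remark on memory in Section 5. Suppose the agent starts at $s$, first observes $o$, and follows $\pi^o$ from then on. By (3) and the optimality of $\pi^o$ from $o$, it earns at least
$$M_0^o(o)-3\rho\ \ge\ V_0^s(o)-3\rho\ \ge\ M_0^s(s)-8\rho\ \ge\ W(s)-8\rho.$$

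### B.2 Proof of Theorem 1

**Lemma 3.** *Let $K$ and $j$ range over finite sets. Given weights $w_K>0$ and numbers $v_j(K)$, there are labels $\ell(K)$ and offsets $0\le\xi_j\le\sum_Kw_K$ such that*
$$v_{\ell(K)}(K)+\xi_{\ell(K)}\ge v_j(K)+\xi_j+w_K\qquad\text{for all }K\text{ and all }j\ne\ell(K).$$

*Proof.* For a labeling $\ell$, put $\xi_j=\sum_{K:\ell(K)=j}w_K$. Choose $\ell$ to maximize
$$\sum_Kw_Kv_{\ell(K)}(K)+\frac12\sum_j\xi_j^2.$$
Changing the label of $K$ from $i$ to $j\neq i$ changes this expression by $w_K\big(v_j(K)-v_i(K)+\xi_j-\xi_i+w_K\big)$, which must be nonpositive. ∎

*Proof of Theorem 1.* Let $Q^*,V^*$ be the optimal value functions without perturbations, and let $\pi(o)$ maximize $Q^*(o,\cdot)$. Lemma 1(ii) gives $Q^*(s,\pi(o))\ge V^*(s)-2\rho$ for $o\in B(s)$. By Lemma 1(i), $V^\pi\ge V^*-2\rho H$. Since $W\le V^*$, both gaps are at most $2\rho H$.

For the remaining bound we may assume $\rho>0$. Take the stationary policies of Lemma 2. Join two states when their distance is at most $\epsilon$, and let $K$ range over the connected components of this graph.

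If $|K|\ge2$, then (3) and Lemma 1(ii) show that $V^j$ varies on $K$ by at most
$$(|K|-1)\rho+4\rho\le w_K:=\tfrac52\rho|K|.$$
The bound $w_K$ is trivially valid for singletons too. Apply Lemma 3 with $v_j(K)=\min_{s\in K}V^j(s)$, and define
$$\Xi=\sum_Kw_K=\tfrac52\rho N,\qquad F(s)=\max_j\big(V^j(s)+\xi_j\big)-\Xi.$$
At every $s\in K$, the maximum is attained by $j=\ell(K)$.

Let $\pi$ agree with $\pi^{\ell(K)}$ on each component $K$. Fix $s\in K$ and put $i=\ell(K)$. Since $B(s)\subseteq K$ and $\xi_i\le\Xi$,
$$T^\pi F(s)=T^{\pi^i}F(s)\ge T^{\pi^i}(V^i+\xi_i-\Xi)(s)=V^i(s)+\gamma(\xi_i-\Xi)\ge F(s).$$
Lemma 1(i) now gives $V^\pi\ge F\ge W-\Xi$. ∎

### B.3 Proof of Theorem 2

The case $N=1$ is trivial. Theorem 1 covers the cases $\rho=0$ and $\ln N>H$. So assume $\rho>0$ and $0<\ln N\le H$, and take the time-dependent policies of Lemma 2.

**The policy.** Put $\rho_t=\gamma^t\rho$, $\sigma=9\rho$ and $\sigma_t=\gamma^t\sigma$. Let $\eta_{t,j}$ be independent exponential variables with mean one, and define
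$$\xi_{-1,j}=0,\qquad\xi_{t,j}=\xi_{t-1,j}+\sigma_t(1-\eta_{t,j}).$$
These sums almost surely converge absolutely, to limits $\xi_{\infty,j}$. Breaking ties by a fixed order, set
$$J_t(o)=\arg\max_j\big(\gamma^tM_t^j(o)+\xi_{t,j}\big),\qquad\pi_t(o)=\pi_t^{J_t(o)}(o).$$
Each realization of $\eta$ defines a time-dependent policy. We analyze it with the potential
$$F_t(s)=\max_j\big(\gamma^tV_t^j(s)+\xi_{t-1,j}\big),$$
which satisfies $F_0=W$.

**One step.** Fix an initial state, and consider the joint law of $\eta$ and the trajectory of $\pi$. Let $\mathcal F_t$ be generated by $s_0,\dots,s_t$ and all $\eta_{k,j}$ with $k<t$. The kernel $O$ is fixed, and $\pi_k$ uses only variables with time index at most $k$. Hence $(\eta_{t,j})_j$ is independent of $\mathcal F_t$.

Let $i$ be the first index attaining the maximum in $F_t(s_t)$. It is $\mathcal F_t$-measurable. Put
$$z_j=\gamma^tV_t^j(s_t)+\xi_{t,j},\qquad Z=\max_{j\ne i}z_j-z_i.$$
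For $o\in B(s_t)$, (3) and Lemma 1(ii) give
$$z_j-\rho_t\le\gamma^tM_t^j(o)+\xi_{t,j}\le z_j+5\rho_t.\tag{4}$$
Bounding $F_{t+1}$ from below by its term with index $J_t(o)$, we get
$$\mathbb E\big[\gamma^tR(s_t,a_t)+F_{t+1}(s_{t+1})\mid s_t,\eta\big]\ge\sum_oO(o|s_t)\Big(\gamma^tQ_t^{J_t(o)}(s_t,\pi_t(o))+\xi_{t,J_t(o)}\Big).$$
If $Z<-6\rho_t$, then (4) forces $J_t(o)=i$ for every $o\in B(s_t)$, and the right side equals $z_i=\max_jz_j$. In any case, (3) and (4) show that it is at least $\max_jz_j-4\rho_t$. Therefore
$$\mathbb E\big[\gamma^tR(s_t,a_t)+F_{t+1}(s_{t+1})\mid s_t,\eta\big]\ge F_t(s_t)+X_t,\tag{5}$$
where
$$X_t=\sigma_t(1-\eta_{t,i})+\max\{Z,0\}-4\rho_t\mathbf 1\{Z\ge-6\rho_t\}.$$

**The drift pays for ties.** Condition on $\mathcal F_t$ and on $\eta_{t,j}$ for $j\ne i$. Then $Z$ is a constant plus $\sigma_t\eta_{t,i}$. By memorylessness,
$$\mathbb E\max\{Z,0\}\ge\sigma_t\Pr(Z>0)\ge\sigma_te^{-2/3}\Pr(Z\ge-6\rho_t).$$
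Since $9e^{-2/3}>4$, we obtain $\mathbb E[X_t\mid\mathcal F_t]\ge0$.

**Concentration.** Each offset rises by at most $\sigma_t$, so $X_t\le\max_jz_j-F_t(s_t)\le\sigma_t$. Also $X_t\ge-\sigma_t\eta_{t,i}$. We use the inequality $e^{-y}\le1-y+\frac12y^2e^{\max\{-y,0\}}$. For $0<\lambda\le1/(2\sigma)$, it gives
$$\mathbb E[e^{-\lambda X_t}\mid\mathcal F_t]\le1+\tfrac12\lambda^2\sigma_t^2\,\mathbb E\big[1+\eta_{t,i}^2e^{\eta_{t,i}/2}\big]=1+\tfrac{17}2\lambda^2\sigma_t^2\le e^{9\lambda^2\sigma_t^2}.$$

For the initial state $s$, define $D_s=-\mathbb E[\sum_tX_t\mid\eta]$. The series is dominated by the integrable variable $\sum_t\sigma_t(1+\sum_j\eta_{t,j})$. Each $X_t$ is $\mathcal F_{t+1}$-measurable, and $\sum_t\sigma_t^2\le\sigma^2H$. Iterated conditioning, Fatou's lemma and Jensen's inequality therefore give
$$\mathbb Ee^{\lambda D_s}\le e^{9\lambda^2\sigma^2H}.$$
Taking $\lambda=\sqrt{\ln N/H}/(3\sigma)$, which is admissible, yields
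$$\mathbb E\max_sD_s\le\frac{\ln N}\lambda+9\lambda\sigma^2H=6\sigma\sqrt{H\ln N}.$$
Similarly, $\mathbb Ee^{u(1-\eta_{t,j})}=e^u/(1+u)\le e^{u^2/2}$ for all $u\ge0$. This gives $\mathbb E\max_j\xi_{\infty,j}\le\sigma\sqrt{2H\ln N}$.

**Conclusion.** Sum (5) along the trajectory. Since $F_t$ converges uniformly to $\max_j\xi_{\infty,j}$, almost surely
$$W(s)-V^\pi(s)\le\max_j\xi_{\infty,j}+D_s\qquad\text{for all }s.$$
The maximum of the right side over $s$ has expectation at most $9(6+\sqrt2)\rho\sqrt{H\ln N}<70\rho\sqrt{H\ln N}$. Some realization of $\eta$ therefore gives the required policy. ∎

### B.4 Proof of Proposition 1

Consider uniform noise first. A stationary policy then has the same mean action $m(x)\in[-1,1]$ at both states of block $x$.

Let $f_\pm(x)$ be the discounted occupancy of $(x,\pm1)$, summed over the two initial states $(1,+1)$ and $(n,-1)$. Put $F=f_++f_-$ and $g_\pm=(1\pm m)F/2$. Then $f_+(1)=f_-(n)=1$, and for $1\le x<n$,
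$$f_+(x+1)=\gamma g_+(x),\qquad f_-(x)=\gamma g_-(x+1).$$
Define the net flow $J=f_+-g_-=g_+-f_-$. It satisfies $|J|\le F$ and
$$J(x+1)=\gamma g_+(x)-g_-(x+1)\le g_+(x)-\gamma g_-(x+1)=J(x).$$
Since $J(1)\le1$ and $J(n)\ge-1$, we have $|J|\le1$ everywhere.

The discounted reward collected in a block with $F>0$ is
$$m(f_+-f_-)=m(2J-mF)\le J^2/F\le|J|\le1.$$
The values of the two initial states thus sum to at most $n$, so one of them is at most $n/2$. From either state, the appropriate constant action earns
$$\sum_{t<n}\gamma^t\ge n-\frac{n^2}{2H}\ge\frac{3n}4.$$
This proves the claim for uniform noise.

Replacing uniform noise by an attacker cannot raise any value, and it leaves the values of constant actions unchanged. The claim under attack follows. ∎

### B.5 Proof of Proposition 2

Round $r$ consists of times $5r,\dots,5r+4$ and starts at $(x_r,b_r)$. Let $a_r=b_{r+1}$ be its first action. The cost of the round, discounted to its start, is
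$$C_r=4(1-a_rb_r)+a_r(\beta x_{r+1}-x_r)+\text{(discounted penalties)}.$$
Termination is independent of everything else. The total expected discounted cost is therefore $\sum_r\beta^r\,\mathbb EC_r$, computed with termination suppressed.

**The benchmark.** From $(x,b)$, consider the stationary policy that plays $b$ in all sign blocks and the sign of the observed $z$ in steering blocks. We take $\operatorname{sgn}0=1$ throughout.

This policy pays no penalties under any attack. The state $z=0$ has none, and $z=\pm2$ can only be shown as a state of the same sign. Its cost therefore telescopes:
$$\sum_r\beta^r\,b(\beta x_{r+1}-x_r)=-bx.\tag{6}$$

**A reference path.** Fix any time-dependent policy. Let $m_r(x)$ be its mean action at time $5r$ on observing $(x,+1)$. There is a sequence $y_0,y_1,\dots$ in $I$ such that
$$y_r=\big[y_{r+1}-\operatorname{sgn}m_{r+1}(y_{r+1})\big]\qquad\text{for all }r.$$
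Indeed, backward recursion gives solutions of every finite length. Since $I$ is finite, a diagonal argument gives an infinite one.

Fix $r$, and write $m=m_r(y_r)$, $m'=m_{r+1}(y_{r+1})$, $e=\operatorname{sgn}m'$ and $w=\beta y_{r+1}-y_r$. We claim that
$$mw+2(1-mm')\ge\tfrac12.\tag{7}$$
If $y_r=y_{r+1}-e$, then $ew=1-ey_{r+1}/(2n)$. Otherwise $y_r=y_{r+1}=-en$ and $ew=\frac12$. In both cases $\frac12\le ew\le\frac32$.

With $\theta=em$, the left side of (7) is $\theta\,ew+2(1-\theta|m'|)$. For $\theta\ge0$, this is at least $\theta/2+2(1-\theta)\ge\frac12$. For $\theta<0$, it is at least $-\frac32+2$. This proves (7).

**The attack.** In a sign block, the attacker shows $(x,+1)$. Suppose round $r$ starts at position $x$. Let $x^*$ be the point of $I$ within distance two of $x$ that is nearest to $y_{r+1}$. The attacker picks $i_1,\dots,i_4\in\{\pm1\}$ with $\frac12\sum_ki_k=x^*-x$. In the $k$th steering block, it shows $i_k$ when $z=0$, and shows $\operatorname{sgn}z$ when $z=\pm2$.

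Call the round *faulty* if, for some $k$, the $k$th steering action differs from $i_k$. If the round is not faulty, then $x_{r+1}=x^*$.

Let $\delta_k$ be the probability that the policy plays $-i_k$ on observation $i_k$, at the time and in the block of the $k$th steering step. Given that block, the action differs from $i_k$ with probability at most $q+\delta_k$. The state $z=2i_k$ alone contributes an expected discounted penalty of at least $\gamma^4q\cdot2\kappa\delta_k\ge24\delta_k$. Since $24\cdot4q=\frac14$, summing over $k$ gives
$$\mathbb E[\text{discounted penalties}]\ge24\Pr(\text{faulty})-\tfrac14,\tag{8}$$
conditionally on the start of the round.

**A potential.** Define
$$\psi_r(x,b)=4\big(1-b\,m_r(x)\big)\mathbf 1\{x=y_r\}-3|x-y_r|.$$
Condition on $(x_r,b_r)=(x,b)$, and let
$$\Gamma(a,x')=a(\beta x'-x)+\beta\psi_{r+1}(x',a).$$
We claim that
$$\mathbb E\,\Gamma(a_r,x^*)\ge\tfrac12-3|x-y_r|.\tag{9}$$
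If $x=y_r$, then $x^*=y_{r+1}$. The left side is then $mw+4\beta(1-mm')$, and (9) follows from (7) and $\beta\ge\frac12$.

If $D=|x-y_r|\ge1$, then $|x-y_{r+1}|\le D+1$, so $|x^*-y_{r+1}|\le D-1$. Also $|\beta x^*-x|\le\frac52$. Hence $\Gamma(a_r,x^*)\ge-\frac52-3(D-1)$, which is (9).

In a faulty round we still have $|x_{r+1}-x^*|\le4$. Replacing $x^*$ by $x_{r+1}$ lowers the motion, indicator and distance terms of $\Gamma$ by at most $4$, $8$ and $12$, respectively. Thus
$$\Gamma(a_r,x_{r+1})\ge\Gamma(a_r,x^*)-24\cdot\mathbf 1\{\text{faulty}\}.$$
Combining this with (8) and (9), we obtain
$$\mathbb E\big[C_r+\beta\psi_{r+1}(x_{r+1},b_{r+1})\big]\ge4\big(1-b\,m_r(x)\big)-3|x-y_r|+\tfrac14\ge\psi_r(x,b)+\tfrac14.$$

Multiply by $\beta^r$, take expectations and sum over $r$. Since $\psi$ is bounded, the total cost is at least
$$\psi_0(x_0,b_0)+\frac1{4(1-\beta)}=\psi_0(x_0,b_0)+\frac n2.$$
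At the initial state $(y_0,\operatorname{sgn}y_0)$ we have $\psi_0\ge0$, so the policy pays at least $n/2$. By (6), the benchmark pays $-|y_0|\le0$. ∎

### B.6 Proof of Proposition 3

**Every policy earns at most zero from a random leaf.** Let $X$ be uniform on $\mathbb Z_n$, and let $X'=X+\zeta$. Consider any $m,m':\mathbb Z_n\to[-1,1]$. Using $1-uv\ge|u-v|$ on $[-1,1]^2$, we have
$$\begin{aligned}
\mathbb E[1-m(X)m'(X')]&\ge\frac1{4n}\sum_x\big(|m(x)-m'(x)|+|m(x)-m'(x+1)|\big)\\
&\ge\frac1{4n}\sum_x|m'(x+1)-m'(x)|\\
&\ge\frac{\max m'-\min m'}{2n}\ \ge\ \frac1n\,\mathbb E[m'(X')f(X')].
\end{aligned}\tag{10}$$
The last step uses $\mathbb Ef(X')=0$ and $|f|\le1$.

Start from a uniformly random leaf. The sequence of blocks does not depend on the actions. Condition on the process being in node $v$ at time $t$, having entered it at time $\tau<t$. Sojourn times are independent of the leaf and of the positions, so the process came from either child of $v$ with equal probability. The entry position is therefore uniform, and the positions at times $t-1$ and $t$ are distributed as $(X,X')$.

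Under uniform noise, the law of the observation depends only on the block. Given the two positions, the two actions are thus independent, with means $m(X)$ and $m'(X')$ for some functions $m,m'$. By (10), the conditional expected reward at time $t$ is at most zero. Leaves, entry states and the sink pay zero. Hence every time-dependent policy has value at most zero from some leaf.

**Each leaf has a good policy.** Fix a leaf. For each non-root node $u$ on its path to the root, play $e(u)$ throughout the parent of $u$. At every non-entry state we then have $ab=1$.

Consider one internal node on the path, and let $e$ be the action played there. The entry position $x$ satisfies
$$\mathbb E[ef(x)]=\frac1n\sum_xf(x)^2=\frac12.$$
The function $f$ is an eigenfunction of the walk, with eigenvalue $\cos^2(\pi/n)\ge1-\pi^2/n^2$. Since $H\ge n^2$,
$$\mu:=\gamma(1-n^{-2})\cos^2(\pi/n)\ge1-12/n^2.$$
The expected reward in this node, discounted to its entry time, is therefore
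$$\frac1{2n}\sum_{k\ge1}\mu^k\ge\frac1{2n}\Big(\frac{n^2}{12}-1\Big)\ge\frac n{48}.$$
The entry time $\tau$ is independent of what happens in the node, and $\mathbb E\tau\le dn^2\le H$. By Jensen's inequality, $\mathbb E\gamma^\tau\ge\gamma^H\ge\frac14$. Summing over the $d$ internal nodes on the path gives value at least $dn/192$. ∎

### B.7 Proof of Theorem 3

**Lemma 4.** *Let $\epsilon>0$, $N\ge6$ and $\frac12<\gamma<1$. Consider a block model with slope $\kappa>0$, at most $N/3$ states, and discount $\gamma_0\in\{\gamma,2\gamma-1\}$. There are a number $\alpha>0$ and an $N$-state MDP on the real line, with discount $\gamma$ and the same actions, such that:*

*(i) Assumptions 1 and 2 hold with $0<\rho\le9\alpha\kappa$.*

*(ii) At the model's states, the perturbation sets are unchanged, and every policy's value is $\alpha$ times its value in the model plus a fixed constant. This holds under attack and under uniform noise.*

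*(iii) If $\gamma_0=\gamma$, the first term of (1) can be made a fraction of $\rho$ arbitrarily close to one. If $\gamma_0=2\gamma-1$, the same is true of the second term.*

*Proof.* Shift all rewards by a constant so that they lie in $[0,R_0]$ with $R_0>0$. Place each block on the line with spacing $\epsilon$, and separate different blocks by at least $\Lambda>\epsilon$. Every state added below is absorbing and forms its own block.

Suppose $\gamma_0=\gamma$. Pad the model to $N$ states with zero-reward states. For large $\Lambda$, Assumption 1 holds with $l_r=\kappa/\epsilon$ and $l_p=1/\Lambda$. Then $\rho\to\kappa$ as $\Lambda\to\infty$, and we take $\alpha=1$.

Suppose $\gamma_0=2\gamma-1$. Let $k=\lfloor N/3\rfloor\ge N/4$ and $p=(1-\gamma)/\gamma$. Add $k$ good states and $k$ bad states, and pad to $N$ states. In the new MDP, good states pay one and all other states pay zero.

From a state $s$ of the model, action $a$ follows the original transition with probability $1-p$. It leads to a uniformly random good state with probability $pR(s,a)/R_0$, and to a uniformly random bad state otherwise. Since $\gamma pH=1$ and $\gamma(1-p)=\gamma_0$, the new Q-functions at the model's states satisfy
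$$Q_t=R/R_0+\gamma_0PV_{t+1},$$
where $R$ and $P$ are those of the model. Thus (ii) holds with $\alpha=1/R_0$.

For large $\Lambda$, the assumptions hold with $R_{\max}=1$, $l_r=1/\Lambda$ and $l_p=p\alpha\kappa/(k\epsilon)$. Consequently,
$$\rho=\frac\epsilon\Lambda+\frac{\alpha\kappa N}{\gamma k}\le\frac\epsilon\Lambda+8\alpha\kappa.$$
Taking $\Lambda$ large proves (i) and (iii). ∎

*Proof of Theorem 3.* Choose $\gamma_0$ according to which term of (1) should dominate. Its effective horizon $H_0$ is $H$ or $H/2$. We build the models of Section 4 with discount $\gamma_0$. By Lemma 4, a shortfall of $g$ in a model becomes a shortfall of at least $g\rho/(9\kappa)$ in the resulting MDP. All three slopes are absolute constants. For $C$ large enough, the parameters below are positive integers.

For (a), apply Proposition 1 with $n=\lfloor\min\{N/9,H_0/2\}\rfloor$. The model has at most $3n\le N/3$ states.

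For (b), apply Proposition 2 with $n=\lfloor\min\{N/1400,H_0/10\}\rfloor$. The model has at most $457n\le N/3$ states.

For (c), apply Proposition 3 with
$$d=\Big\lfloor\min\Big\{\frac{H_0}{25},\ \frac12\log_2N-4\Big\}\Big\rfloor,\qquad n=\Big\lfloor\sqrt{H_0/d}\Big\rfloor.$$
Then $n\ge5$ and $dn^2\le H_0$. Since $H_0\le N$, the number of states is at most $4n2^d\le N/4$. Finally,
$$dn\ge\tfrac12\sqrt{dH_0}=\Omega\big(\min\{H,\sqrt{H\ln N}\}\big).$$
This completes the proof. ∎
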